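# All-or-Nothing Universal Caching for Random Finite-State Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal caching policies eventually match every finite-state prefetcher, but their regret bounds do not reveal how long a finite-state workload takes to learn. We settle this question for random sources. The source has $Q$ states and uniformly random transitions. Each state draws its request distribution independently from a fixed finite family, whose members are each supported on $D\ge2$ files. The library and the cache are fixed, and $Q\to\infty$. We prove that learning is *all-or-nothing*. Over the first $T_Q$ requests, for an explicit $T_Q=\Theta(Q\log Q)$, no policy has an asymptotically better expected hit rate than a static cache. Over all later requests, the Bayes policy loses only $o(Q\log Q)$ expected hits to a prefetcher that knows the source. This policy takes exponential time. We also find sharp thresholds for the memory of a policy and for the order of a Markov prefetcher. The main tool is a reconstruction theorem: a predictor with any constant advantage on a typical source must carry nearly the entire description of that source.

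## I. Introduction and Related Work

We work in the prefetching model of universal caching [1]. A library contains $N$ files, and a cache holds $C<N$ of them. On round $t$, a policy $\pi$ chooses, possibly at random, a set of $C$ files with indicator vector $y_t$. A request $X_t\in[N]$ then arrives, and the policy scores a hit if $y_t(X_t)=1$. Downloads are free. A *finite-state prefetcher* (FSP) is an automaton that reads the requests and whose cache depends only on its current state.

Joshi and Sinha [1] tested their policies on requests from a randomly constructed machine, and observed hit rates far above their guarantee. This leaves the true learning curve of such a workload open. How many requests and how much memory are needed to exploit it? How much can be gained by learning only a part of it? We answer these questions for a class of sources that contains their generator.

**Definition 1 (Random finite-state source).** Fix $D\ge2$ and a finite set $\Theta$ of at least two distributions on $[N]$, called *profiles*, each supported on exactly $D$ files. Fix a prior $\Lambda$ with support $\Theta$. A random source $M$ on the states $[Q]$ consists of profiles $\theta_s\sim\Lambda$ and uniform transitions $g(s,x)\in[Q]$, all independent. Starting from $s_1=1$, it emits $X_t\sim\theta_{s_t}$ and moves to $s_{t+1}=g(s_t,X_t)$.

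A policy knows $Q$ and $\Lambda$ and observes a single request sequence, without resets. Let $\operatorname{top}(\theta)$ be the sum of the $C$ largest entries of $\theta$. Our benchmark is the FSP that knows $M$ and caches the $C$ most likely files in each state. The regret is

$$
\mathcal R_T^\pi=\mathbb E\sum_{t=1}^T\big(\operatorname{top}(\theta_{s_t})-\langle y_t,\theta_{s_t}\rangle\big), \tag{1}
$$

where the expectation includes the choice of $M$. Throughout, $N,C,\Lambda$ are fixed, $Q\to\infty$, and information is measured in nats. For $\theta\sim\Lambda$, put

$$
\bar\theta=\mathbb E\theta,\qquad h_0=\operatorname{top}(\bar\theta),\qquad h_1=\mathbb E\operatorname{top}(\theta),\qquad \gamma=\mathbb E\,\mathrm{KL}(\theta\|\bar\theta)>0 .
$$

Thus $h_0$ is the hit rate of the best static cache against a random profile, and $h_1$ is the hit rate when the profile is known. Let $\nu\in(0,1)$ solve $\nu=1-e^{-D\nu}$, and define

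$$
H_Q=(D-1)\,\nu\,Q\ln Q,\qquad T_Q=H_Q/\gamma . \tag{2}
$$

To first order, $H_Q$ is the description length of the reachable part of the source. Our main result is that, uniformly over all horizons $T$,

$$
\min_\pi \mathcal R_T^\pi=(h_1-h_0)\min(T,T_Q)+o(Q\ln Q).
$$

The best achievable hit rate therefore stays at $h_0$ until time $T_Q$ and then jumps to $h_1$. The same jump occurs when the memory of a policy passes $H_Q$ nats, and when the order of a Markov prefetcher passes $(\ln Q)/\gamma$.

Prediction against finite-state machines goes back to Feder, Merhav and Gutman [2], and it was brought to prefetching in [3], [4]. The regret bounds of [1] hold for every request sequence, and decay as $(\log T)^{-1/2}$ per round against a fixed FSP. The classical redundancy results for finite-state models, such as [5], fix the machine and let $T\to\infty$. They measure the cost of estimating the profiles. In our regime, the dominant cost is that of finding the transitions.

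Freund et al. [6] learn automata with random labels efficiently from random walks, and Clark and Thollard [7] learn probabilistic automata with distinguishable states. Lang [8] studied the data requirements of random automata experimentally. Cheng [9] recently gave a polynomial-time algorithm that learns them from one label per word. The guarantees in [6], [7], [9] are polynomial upper bounds, and counting machines gives an $O(Q\log Q)$ bound on (1). To our knowledge, no earlier result locates a sharp threshold or rules out partial learning below it.

The time $T_Q$ is an analogue of Shannon's unicity distance [10]. All-or-nothing transitions are known for sparse regression and sparse tensor PCA [11], [12], through conditional second-moment arguments. Our proof instead follows the reconstruction paradigm of pseudorandomness [13], in which a weak predictor is converted into a short description. We pass from "nothing" to "all" by an area argument, as in coding theory [14].

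## II. Characterization of Useful Prefetchers

We first ask how much a prefetcher must know about the source in order to be useful. Write $X^t=(X_1,\dots,X_t)$, and put $n=\lceil\ln^2Q\rceil$.

**Definition 2 (Score).** A *score* is a function $\phi(w,\theta)\in[-1,1]$ of a word $w$ and a profile $\theta$, such that $\mathbb E_{\theta\sim\Lambda}\phi(w,\theta)=0$ for every $w$. Its *advantage* on $M$ is

$$
\operatorname{adv}_M(\phi)=\max_{s\in[Q]}\ \mathbb E\Big[\frac1n\sum_{t=1}^n\phi(X^{t-1},\theta_{s_t})\ \Big|\ M\text{, started at }s\Big].
$$

For example, let $y(w)$ be the expected cache vector of a policy after the requests $w$. Then $\phi(w,\theta)=\langle y(w),\theta-\bar\theta\rangle$ is a score. The expected hit rate of the policy over $n$ rounds is at most $h_0+\operatorname{adv}_M(\phi)$.

**Theorem 1.** *For every $\delta>0$ and all large $Q$, there is a set $\mathcal T$ of sources with $\mathbb P(M\in\mathcal T)\ge1-\delta$ such that every score $\phi$ satisfies*

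$$
\mathbb P\big(M\in\mathcal T,\ \operatorname{adv}_M(\phi)\ge\delta\big)\le e^{-(1-\delta)H_Q}.
$$

The proof is in Appendices A–C. On the exponential scale, a fixed predictor is no more likely to gain a small advantage on a typical source than to guess that source outright.

The idea is to reveal a *skeleton* containing slightly more than one outgoing transition per state. This is enough to test whether the predictor, after a given history, performs well on the future of a given state. For any history, only $Q^{o(1)}$ states pass the test. If the predictor has an advantage, the true state often passes, and it does so over long runs of consecutive rounds. These runs cover almost all the reachable transitions. About $(D-1)\nu Q$ unrevealed transitions must then lie in a very small set of candidates, which is extremely unlikely.

We next consider *Markov prefetchers* of order $k$, whose cache is a function of the last $k$ requests. Let $\tilde\mu_k$ be the largest long-run expected hit rate of such a prefetcher, chosen with knowledge of $M$, and then averaged over $M$.

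**Theorem 2.** *For every fixed $\varepsilon>0$,*

$$
\tilde\mu_k=\begin{cases}h_0+o(1), & k\le(1-\varepsilon)(\ln Q)/\gamma,\\ h_1+o(1), & k\ge(1+\varepsilon)(\ln Q)/\gamma.\end{cases}
$$

The proof is in Appendix D. The general bound of [1, Theorem 1] on the loss of a Markov prefetcher is $\sqrt{\ln Q/(2(k+1))}$. It vanishes only when $k\gg\ln Q$, and such slow decay is unavoidable for worst-case hidden Markov sources [15]. Theorem 2 shows that the bound is loose for random sources, in agreement with the experiments of [1].

## III. An Optimal Online Caching Policy

### A. The Bayes policy

Let $q_t=\mathbb E[\theta_{s_t}\mid X^{t-1}]$ be the conditional law of the next request. The *Bayes policy* caches the $C$ most likely files under $q_t$. It minimizes every term of (1), so it is optimal at all horizons. We compute $q_t$ by summing over all sources, which takes exponential time.

There is a constant $K$ such that, for every $\theta\in\Theta$ and every distribution $q$, a best cache $y$ for $q$ satisfies

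$$
\operatorname{top}(\theta)-\langle y,\theta\rangle\le K\,\mathrm{KL}(\theta\|q). \tag{3}
$$

Indeed, the left side takes finitely many values, and it is at most $\|\theta-q\|_1$. Whenever it is positive, Pinsker's inequality therefore bounds the divergence below by a positive constant.

### B. Regret and redundancy

**Theorem 3.** *Uniformly over all $T\ge1$,*

$$
\mathcal R_T^{\mathrm{Bayes}}=\min_\pi\mathcal R_T^\pi=(h_1-h_0)\min(T,T_Q)+o(Q\ln Q), \tag{4}
$$

$$
I(M;X^T)=\gamma\min(T,T_Q)+o(Q\ln Q). \tag{5}
$$

The proof is in Appendix E. The mutual information in (5) is the least expected redundancy of a universal code. Hence, to first order, the first $T_Q$ requests are no more compressible than independent draws from $\bar\theta$.

**Example 1.** In the generator of [1], each state requests uniformly from a random set of $C$ files. For $C\ge2$, we have $D=C$, $\gamma=\ln(N/C)$, $h_0=C/N$ and $h_1=1$. The benchmark never misses. The least expected total number of misses over an infinite horizon is therefore

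$$
(1+o(1))\Big(1-\frac CN\Big)\frac{(C-1)\,\nu}{\ln(N/C)}\;Q\ln Q .
$$

For the pairs $(N,C)=(3,2)$ and $(4,2)$ used in [1], the leading constants are approximately $0.655$ and $0.575$.

**Example 2.** Give each state of a random binary automaton a random output bit, and drive the automaton with uniform input bits. This is the setting of [6], with a random graph in place of an arbitrary one. Treating each pair (output, input) as a file gives $N=4$, $C=D=2$ and $\gamma=\ln2$. Over the first $\nu Q\log_2Q$ steps, where $\nu\approx0.797$, every predictor of the output has expected error rate $1/2-o(1)$. Afterwards, the Bayes predictor makes only $o(Q\log Q)$ expected mistakes in total.

## IV. Universal Caching with Limited Memory

A policy has *$b$ nats of memory* if its internal state takes at most $e^b$ values. Its caching and update rules may be randomized and may depend on $t$, but they may not depend on $M$.

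**Theorem 4.** *Fix $\varepsilon>0$.*

*(a) Every policy with $(1-\varepsilon)H_Q$ nats of memory has expected hit rate at most $h_0+o(1)$, uniformly over horizons $T\ge Q$. This holds even if its initial memory content is chosen with full knowledge of $M$.*

*(b) There is a randomized policy with $(1+\varepsilon)H_Q$ nats of memory, and no initial knowledge of $M$, whose long-run expected hit rate is at least $h_1-o(1)$.*

The proof is in Appendix F. Part (a) shows that no amount of data compensates for insufficient memory.

It also limits offline FSPs. An FSP with $S\le Q$ states, together with its current state, can be stored in $(N-1)S\ln Q+O(Q)$ nats, by the encoding in Appendix A. Thus an FSP with

$$
S\le(1-\varepsilon)\frac{D-1}{N-1}\,\nu Q
$$

has expected hit rate at most $h_0+o(1)$ over horizons $T\ge Q$, even if it is designed for $M$. When $D=N$, this is sharp, because the benchmark needs only $(\nu+o(1))Q$ states with high probability.

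## V. Conclusion

For random finite-state sources over a fixed library, we determined the time, the memory and the Markov order at which prefetching starts to beat a static cache. In each case, performance passes directly from trivial to optimal. It remains open whether a polynomial-time policy can learn within $O(Q\log Q)$ requests. A Markov prefetcher of the threshold order has about $Q^{(\ln N)/\gamma}$ states, and this exponent exceeds one. Libraries that grow with $Q$ are also outside the scope of our proofs.

# Appendix: Proofs

Let $c$ be the smallest positive entry of any profile, so that all entries are at most $1-c$. Write $\bar\theta(w)=\prod_i\bar\theta(w_i)$. Files with $\bar\theta(x)=0$ are never requested and are omitted from ratios. Put

$$
d=\lfloor\tfrac1{10}\log_NQ\rfloor,\qquad J=\lceil\sqrt{\ln Q}\,\rceil .
$$

Every pair $(s,x)$ is an *arrow*, with head $g(s,x)$. It is an *edge* if $\theta_s(x)>0$. We extend $g$ to words in the usual way. Let $P$ be the transition matrix of the state chain, and let $\Gamma(B)$ be the set of heads of the edges out of the states in $B$. A state is *$j$-tree-like* if distinct words of length at most $j$ lead from it to distinct states. When $M$ is revealed gradually, a *collision* occurs if a newly revealed head or starting state has been seen before.

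## A. Properties of typical sources

Parts (a) and (b) below use exploration arguments in the style of [16]. Part (d) is due to Grusho [17].

**Lemma 1.**

*(a) There is $c_1>0$ such that, with probability $1-o(1)$, the following holds for all $s$ and all $t\ge d$. The law $P^t(s,\cdot)$ gives mass at most $Q^{-c_1}$ to each state, and also to the set of states that are not $d$-tree-like.*

*(b) For every $\delta>0$ there is $\beta>0$ such that, for large $Q$, with probability at least $1-\delta$,*

$$
\frac1n\sum_{t=0}^{n-1}P^t(s,B)\le\delta\qquad\text{for all $s$ and all $B$ with } |B|\le\beta Q .
$$

*(c) For all $\beta,\varepsilon>0$ there is $\rho>0$ such that, with probability $1-o(1)$, every $B$ with $\beta Q\le|B|\le(\nu-\varepsilon)Q$ has $|\Gamma(B)\triangle B|>\rho Q$.*

*(d) For every $\varepsilon>0$, with probability $1-o(1)$, at most $(\nu+\varepsilon)Q$ states are reachable from $s_1$ along edges.*

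*Proof.* (a) Breadth-first search to depth $2d$ reveals $O(Q^{1/5})$ arrows, so two collisions have probability $O(Q^{-6/5})$. With probability $1-o(1)$, the search from every $s$ therefore yields a tree and at most one extra arrow $e$.

A walk of length $d$ from $s$ is then determined by its endpoint and by how often it uses $e$. Hence $P^d(s,s')\le(d+1)(1-c)^d$. An endpoint that is not $d$-tree-like must lie on the tree path from $s$ to the tail of $e$, so there are at most $2d$ such endpoints. This proves the claim for $t=d$. The Markov property extends it to larger $t$.

(b) Fix a small $\alpha>0$ and a state $s$. The *weight* of a word is its probability from $s$. Starting with the empty word, repeatedly expand a heaviest unexpanded word that did not cause a collision and has weight above $1/(\alpha Q)$. An expansion reveals the profile of the word's end state and the $D$ heads of its edges.

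Just after a word of weight $v$ is expanded, every leaf has weight at least $cv$, so the tree has at most $2/(cv)$ nodes. Each new child thus loses conditional expected weight at most $2/(cQ)$ to a collision. There are at most $2\alpha Q/c$ nodes in total, so these conditional means sum to at most $4\alpha/c^2$.

Let $Z$ be the total weight lost at words of weight at most $v_0=(1-c)^d$. Then

$$
\mathbb Ee^{Z/v_0}\le\exp\big(4(e-1)\alpha/(c^2v_0)\big),
$$

so $\mathbb P(Z>8\alpha/c^2)\le e^{-\alpha/(c^2v_0)}=o(1/Q)$. If $s$ is $d$-tree-like, heavier words cause no collision, because every word revealed up to that point has length at most $d$.

Leaves that caused no collision end in distinct states and have weight at most $1/(\alpha Q)$. From an arbitrary start, first walk $d$ steps and apply (a). With probability $1-o(1)$, we obtain for every start a stopping time $\tau=O(\ln Q)$ and an event $E$ determined by then, such that

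$$
\mathbb P(E^c\mid M)\le8\alpha/c^2+o(1),\qquad \max_{s'}\mathbb P(E,\,s_\tau=s'\mid M)\le1/(\alpha Q).
$$

Let $u$ be uniform on $[Q]$, and put $\bar u=\frac1n\sum_{t<n}uP^t$. By the strong Markov property, the average in (b) is at most $8\alpha/c^2+o(1)+\bar u(B)/\alpha$.

The quantity $\mathbb E\|uP^t\|_2^2$ is the probability that two walks from independent uniform starts meet at time $t$. Two or more collisions have probability $O(n^4/Q^2)$. With exactly one collision, the second walk must join the first at some common time $i$ and follow it thereafter. This has probability at most $\sum_i(1-c)^{t-i}/Q\le1/(cQ)$.

Hence $\mathbb E\|\bar u\|_2^2\le2/(cQ)$. With probability at least $1-\delta/2$, Markov's inequality and Cauchy–Schwarz give $\bar u(B)\le\sqrt{4\beta/(c\delta)}$ for all the sets $B$ in question. Choose $\alpha$, and then $\beta$, small enough.

(c) If $|B|=b$, then $\Gamma(B)$ is the set of values of $Db$ independent uniform states. For $b$ in the stated range,

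$$
\mathbb E|\Gamma(B)|\ge Q(1-e^{-Db/Q})\ge b+2\kappa Q
$$

for a constant $\kappa>0$. McDiarmid's inequality gives $\mathbb P(|\Gamma(B)|\le b+\kappa Q)\le e^{-2\kappa^2Q/D}$.

The law of $\Gamma(B)$ depends only on $b$. Fix one set $B_0$ of that size. For $\rho\le\kappa$,

$$
\sum_{|B|=b}\mathbb P\big(|\Gamma(B)\triangle B|\le\rho Q\big)
=\sum_{|B|=b}\mathbb P\big(|\Gamma(B_0)\triangle B|\le\rho Q\big)
\le e^{-2\kappa^2Q/D}\sum_{i\le\rho Q}\binom Qi .
$$

This is exponentially small when $\rho$ is small. Sum over $b$.

(d) Put $b=\lfloor(\nu+\varepsilon)Q\rfloor$. If more than $b$ states are reachable, then the first $Db$ heads revealed by a search along edges take at least $b$ distinct values. The expected number of distinct values among $Db$ uniform states is $b-\Omega(Q)$. McDiarmid's inequality completes the proof. ∎

We also need an encoding of the reachable part of a source. Suppose that it has $R$ states, and number them in order of discovery. Record the profiles, which edges discover new states, and the heads of the remaining $(D-1)R+1$ edges. The number of possible descriptions is at most

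$$
\exp\big((D-1)R\ln Q+O(Q)\big). \tag{6}
$$

The same encoding applies to an FSP, with $N$ in place of $D$.

## B. The skeleton

Put $p=J^{-1/2}$. Independently for each state $s$, set $\theta'_s=\theta_s$ with probability $p$. Otherwise, let $\theta'_s$ be the point mass at a file drawn from $\theta_s$. Thus $\mathbb E[\theta'_s\mid M]=\theta_s$.

The *skeleton edges* are the pairs with $\theta'_s(x)>0$, and a *skeleton walk* uses the profiles $\theta'$. The skeleton $\Sigma$ consists of all the $\theta_s$, all the $\theta'_s$, and the heads of the skeleton edges. Given $\Sigma$, the remaining heads are independent and uniform.

For a score $\phi$, a word $w$ and a state $s$, define

$$
G(w,s)=\mathbb E_U\Big[\frac1J\sum_{j=J}^{2J-1}\phi\big(wU^j,\theta_{g(s,U^j)}\big)\Big],
$$

where $U$ is the word emitted by a skeleton walk from $s$. Call $s$ *spread* if two independent skeleton walks from $s$ emit the same first $J$ files with probability at most $J^{-2}$. For a fixed $\delta\in(0,1)$, define the list

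$$
L(w)=\{s:\ s\text{ is spread and }G(w,s)\ge\delta/4\}.
$$

It is determined by $\Sigma$, $\phi$ and $w$.

**Lemma 2.** *There is $\ell=Q^{o(1)}$ such that, with probability $1-o(1)$ over $(M,\Sigma)$, we have $|L(w)|\le\ell$ for all scores and all words simultaneously.*

*Proof.* Since $\phi(w\,\cdot,\cdot)$ is itself a score, we may take $w$ to be empty. Put $m=N^{2J}$. At most $|\Theta|m$ values of the score matter. There is therefore a family of $e^{O(m)}$ scores that approximates every score within $\delta/8$ on these values.

Condition on $g$. Fix a score in the family, and fix $m$ states whose depth-$2J$ neighborhoods are disjoint trees. Reveal the pairs $(\theta_v,\theta'_v)$ in these trees in breadth-first order. The sum of the $m$ values of $G$ has the form

$$
S=\sum_v a_v\,\phi(w_v,\theta_v).
$$

Here $v$ ranges over depths $J$ to $2J-1$, the word $w_v$ leads to $v$, and $Ja_v$ is the probability that the skeleton walk from its root reaches $v$.

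Each $a_v$ is known before $\theta_v$ is revealed. By Hoeffding's lemma,

$$
\mathbb E\exp\Big(zS-\frac{z^2}2\sum_va_v^2\Big)\le1\qquad\text{for every }z .
$$

If all $m$ roots are spread, then $\sum_va_v^2\le mJ^{-3}$. Hence the probability that all the roots are spread and have $G\ge\delta/8$ is at most $\exp(-m\delta^2J^3/128)$. Since $J^3\gg\ln Q$, a union bound over the $Q^me^{O(m)}$ choices gives $o(1)$. With high probability, no list contains $m$ states with disjoint tree neighborhoods.

With probability $1-o(1)$, every state is the head of at most $\ln Q$ arrows. Each neighborhood then meets at most $4(N\ln Q)^{2J}$ neighborhoods. The expected number of states that are not $2J$-tree-like is $O(N^{4J})$, so with high probability there are at most $N^{5J}$ of them. Greedy selection now bounds every list by

$$
\ell=N^{5J}+4m(N\ln Q)^{2J}=Q^{o(1)}. \qquad∎
$$

Next, fix a source satisfying Lemma 1(a), a starting state and a score. For the rest of this subsection, expectations are over the requests and an independent skeleton. Put

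$$
Y_t=\frac1J\sum_{j=J}^{2J-1}\phi(X^{t+j-1},\theta_{s_{t+j}}),\qquad F_t=\mathbb E[Y_t\mid X^{t-1}],\qquad G_t=G(X^{t-1},s_t).
$$

**Lemma 3.** *Each of the following has average $o(1)$ over $t\le n$, uniformly in the source, the start and the score:*

$$
\mathbb E|F_{t+1}-F_t|,\quad \mathbb E(G_t-F_t)^2,\quad \mathbb P(s_t\text{ is not spread}),\quad \mathbb P(s_t\in\{s_1,\dots,s_{t-1}\}).
$$

*Proof.* Let $V_{t,i}=\mathbb E[Y_t\mid X^{t+i-1}]$. This is a martingale in $i$, with $V_{t,0}=F_t$. Since $|Y_{t+1}-Y_t|\le2/J$, we have $|V_{t,i}-F_{t+i}|\le2i/J$. Therefore

$$
\frac1n\sum_{t\le n}\mathbb E(V_{t,i}-F_t)^2\le\frac1n\sum_{t\le n}\big(\mathbb EF_{t+i}^2-\mathbb EF_t^2\big)+\frac{4i}J\le\frac in+\frac{4i}J. \tag{7}
$$

Taking $i=1$ proves the first claim.

By Lemma 1(a), $s_t$ is $d$-tree-like on all but an expected $o(1)$ fraction of the rounds. Condition on a history for which it is. Run two skeleton walks from $s_t$, independent given the skeleton, and average over the skeleton. For $2J$ steps, each is then an ordinary walk of the source. While they are together, they split with probability at least $pc$ per step. After they split, they are independent.

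Let $\tau$ be the splitting time, capped at $2J$. Let $V,V'$ be the martingales above for the two walks. Conditionally on the history, $\mathbb EG_t=F_t$, and for every $i<2J$,

$$
\mathbb EG_t^2=\mathbb E[V_{t,\tau}V'_{t,\tau}]\le\mathbb EV_{t,\tau}^2\le\mathbb EV_{t,i}^2+(1-pc)^i .
$$

The last step uses optional stopping at $\min(\tau,i)$. Taking $i=\lceil J^{3/4}\rceil$ and applying (7) proves the second claim.

For the third claim, Markov's inequality shows that a $d$-tree-like state fails to be spread with probability at most $J^2(1-pc)^J=o(1)$.

Finally, let $t>2d$ and $t'<t$. The equality $s_t=s_{t'}$ requires either that $t-t'\ge d$, or that $t'>d$ and $s_{t'}$ is not $d$-tree-like. In both cases, Lemma 1(a) bounds its probability by $Q^{-c_1}$. Sum over $t'$. ∎

## C. Proof of Theorem 1

Assume $\delta<1$, and put $\varepsilon=\delta\nu/3$. Take $\beta$ from Lemma 1(b), applied with $\delta/9$, and take $\rho$ from Lemma 1(c). Let $\mathcal T$ consist of the sources that satisfy Lemma 1(a)–(c) and for which the conclusion of Lemma 2 has conditional probability at least $0.9$. Then $\mathbb P(M\in\mathcal T)\ge1-\delta$ for large $Q$.

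Fix a score $\phi$. Put

$$
r=\lceil QJ/n\rceil,\qquad m=\lceil(D-1)(\nu-2\varepsilon)Q\rceil .
$$

For a tuple $\mathbf w=(w_1,\dots,w_r)$ of words of length $n$, define the set of candidate pairs

$$
\mathcal C(\mathbf w)=\bigcup_{i\le r}\ \bigcup_{t\le n}L(w_i^{t-1})\times L(w_i^t).
$$

Let $\mathcal A$ be the event that some $\mathbf w$ has $|\mathcal C(\mathbf w)|\le rn\ell^2$ and that, for this $\mathbf w$, at least $m$ non-skeleton edges $(s,x)$ satisfy $(s,g(s,x))\in\mathcal C(\mathbf w)$.

**Step 1: The event $\mathcal A$ is rare.** Condition on $\Sigma$, and fix $\mathbf w$ with $|\mathcal C(\mathbf w)|\le rn\ell^2$. The number of edges in question is a sum of independent indicators, with mean at most $Drn\ell^2/Q=Q^{o(1)}$. It reaches $m$ with probability at most $(eQ^{o(1)}/m)^m$. There are $N^{rn}=Q^{o(Q)}$ tuples. Hence, for large $Q$,

$$
\mathbb P(\mathcal A)\le Q^{-(1-o(1))m}\le\tfrac12e^{-(1-\delta)H_Q}.
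$$

It remains to show that $\mathbb P(\mathcal A\mid M)\ge1/2$ whenever $M\in\mathcal T$ and $\operatorname{adv}_M(\phi)\ge\delta$. Fix such an $M$ and a starting state that attains the advantage. All estimates below are uniform in $M$ and $\phi$.

**Step 2: The advantage is distributed over almost $\nu Q$ states.** Define

$$
\mu(s)=\frac1n\sum_{t\le n}\mathbb E\big[(F_t-\delta/2)_+\mathbf 1\{s_t=s\}\big].
$$

Its total mass is at least $\delta/2-4J/n\ge\delta/3$. It is dominated by the average law of $s_t$. By the first claim of Lemma 3, $\|\mu P-\mu\|_1=o(1)$.

Put $\zeta=\min(c/2,\rho/8)$, $\lambda_i=\zeta^i\delta/9$ and $B_i=\{s:\mu(s)\ge\lambda_i/Q\}$. Then $\mu(B_0)\ge2\delta/9$, so Lemma 1(b) gives $|B_0|>\beta Q$. The sets $B_i$ increase. Hence some odd $i<2\lceil4/\rho\rceil$ satisfies

$$
|B_{i+1}\setminus B_{i-1}|\le\rho Q/4 .
$$

Set aside the $o(Q)$ states where $|\mu P-\mu|\ge\lambda_{i+1}/Q$. The remaining states have two properties.

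- A state in $\Gamma(B_i)$ has $\mu P\ge c\lambda_i/Q\ge2\lambda_{i+1}/Q$, so it belongs to $B_{i+1}$.
- A state in $B_{i-1}\setminus\Gamma(B_i)$ receives mass at least $\lambda_{i-1}/(2Q)$ from outside $B_i$. The total mass outside $B_i$ is at most $\lambda_i$, so there are at most $2\zeta Q\le\rho Q/4$ such states.

Thus $|\Gamma(B_i)\triangle B_i|\le\rho Q/2+o(Q)$. By Lemma 1(c), the set $B=B_i$ has more than $(\nu-\varepsilon)Q$ states. On it, $\mu(s)\ge\lambda/Q$, where $\lambda=\lambda_{2\lceil4/\rho\rceil}$ is a positive constant.

**Step 3: Few request sequences identify almost all edges out of $B$.** Say that $X^n$ *catches* an edge if it traverses that edge on a round $t$ with $s_t\in L(X^{t-1})$ and $s_{t+1}\in L(X^t)$. Call round $t$ *faulty* if $F_t>\delta/2$, but one of these memberships fails or $s_t$ has been visited before.

On a faulty round, either $s_t$ is repeated, or one of $s_t,s_{t+1}$ is not spread, or one of

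$$
|G_t-F_t|,\qquad|F_{t+1}-F_t|,\qquad|G_{t+1}-F_{t+1}|
$$

exceeds $\delta/8$. Let $\xi$ be the expected fraction of faulty rounds, given $\Sigma$. Lemma 3 gives $\mathbb E\xi=o(1)$.

With probability at least $1/2$, the skeleton therefore has $\xi=o(1)$, has all lists of size at most $\ell$, and has at most $2pQ$ states with more than one skeleton edge. Fix such a skeleton.

Let $p_e$ be the probability that $X^n$ catches the edge $e=(s,x)$. Let $\xi_e$ be the contribution to $\xi$ of the rounds that use $e$. At most one non-faulty round with $F_t>\delta/2$ uses $e$, and such a round catches it. Hence

$$
\mu(s)\theta_s(x)\le p_e/n+\xi_e .
$$

For $s\in B$, the left side is at least $c\lambda/Q$. Since $\sum_e\xi_e=o(1)$, all but $o(Q)$ edges out of the states of $B$ have $p_e\ge nc\lambda/(2Q)$. A collection of $r$ independent sequences misses such an edge with probability at most $e^{-c\lambda J/2}=o(1)$.

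Some tuple $\mathbf w$ thus catches $D|B|-o(Q)$ edges out of the states of $B$. At most $|B|+2DpQ$ of them are skeleton edges. The remaining $(D-1)|B|-o(Q)\ge m$ edges witness $\mathcal A$. ∎

## D. Proof of Theorem 2

Given $M$, the time-averaged law of $s_t$ converges to a stationary law $\sigma$. Long-run expected hit rates equal those of the chain started from $\sigma$. In this stationary chain, put $i_k=I(s_1;X_{k+1}\mid X^k,M)$.

**Small orders.** Let $k\le(1-\varepsilon)(\ln Q)/\gamma$. From a fixed state $s$, walk $n$ steps. Let $W$ be the next $k$ requests, and let $\vartheta$ be the profile of the state then reached. Define

$$
\Delta(s)=\sum_{w,\theta}\big|\mathbb P(W=w,\vartheta=\theta\mid M)-\mathbb P(W=w\mid M)\Lambda(\theta)\big| .
$$

We claim that $\mathbb E\Delta(s)=o(1)$.

Call the walk *regular* if the product of the ratios $\theta_{s_t}(X_t)/\bar\theta(X_t)$ over the window $W$ is at most $Q^{1-\varepsilon/2}$. Except with probability $O(n^2/Q)$, the walk has no collision and can be coupled to one with independent profiles. The logarithm of each ratio then has mean $\gamma$. By Chebyshev's inequality, the walk is regular with probability $1-o(1)$.

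Fix $\theta\in\Theta$, and put

$$
\chi=\mathbf 1\{\vartheta=\theta\}-\Lambda(\theta),\qquad a(w)=\mathbb E[\chi\,\mathbf 1\{W=w,\text{ regular}\}\mid M].
$$

Cauchy–Schwarz gives $(\sum_w|a(w)|)^2\le\sum_wa(w)^2/\bar\theta(w)$.

To evaluate the expectation of the right side, run a second walk from $s$ for $n$ steps, and then force it along the word $W$ of the first walk. The expectation equals $\mathbb E[\chi\chi'\Psi]$. Here $\Psi$ is the second walk's product of ratios, multiplied by the indicator that both walks are regular. In particular, $\Psi\le Q^{1-\varepsilon/2}$.

If the walks split within $n$ steps and no collision occurs, the second walk ends at a state whose profile is unrevealed. Then $\chi'$ has conditional mean zero. The complementary event has probability at most $(1-c)^n+O(n^2/Q)$. The expectation is therefore $O(n^2Q^{-\varepsilon/2})$, which proves the claim.

With high probability, all but $o(Q)$ states thus have $\Delta(s)=o(1)$. By stationarity, the bound of Lemma 1(b) also holds for $\sigma(B)$, so $\mathbb E\sum_s\sigma(s)\Delta(s)=o(1)$. By convexity, in the stationary chain, the current profile is asymptotically $\Lambda$-distributed and independent of the last $k$ requests. Hence

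$$
\tilde\mu_k=h_0+o(1),\qquad i_k=\gamma+o(1).
$$

The case $k=0$ also shows that the benchmark has long-run expected hit rate $h_1+o(1)$.

**Large orders.** By stationarity,

$$
i_k=H(X_{k+1}\mid X^k,M)-H(X_1\mid s_1,M)
$$

is nonincreasing. The chain rule gives $\sum_{k\ge0}i_k\le\ln Q$. By the first part, with $\varepsilon$ arbitrarily small, the orders below $(\ln Q)/\gamma$ already contribute $(1-o(1))\ln Q$. Monotonicity then forces $i_k=o(1)$ for $k\ge(1+\varepsilon)(\ln Q)/\gamma$.

Finally, $i_k$ is the expected divergence from the current profile to its conditional mean given $M$ and the last $k$ requests. By (3), the best Markov prefetcher is within $Ki_k=o(1)$ of the benchmark. ∎

## E. Proof of Theorem 3

**A law of large numbers.** Theorem 1 implies that, for every fixed $\delta>0$,

$$
\sup_\phi\mathbb P(\operatorname{adv}_M(\phi)\ge\delta)=o(1). \tag{8}
$$

Apply (8) to a small multiple of $\mathrm{KL}(\theta\|\bar\theta)-\gamma$, which is a score. Given $M$ and the past, the mean of $\ln(\theta_{s_t}(X_t)/\bar\theta(X_t))$ is $\mathrm{KL}(\theta_{s_t}\|\bar\theta)$. Azuma's inequality over blocks of $n$ rounds therefore shows that, for fixed $\varepsilon>0$,

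$$
\mathbb P(X^t\mid M)\le e^{(1-\varepsilon/2)H_Q}\,\bar\theta(X^t) \tag{9}
$$

holds with probability $1-o(1)$, uniformly in $t\le(1-\varepsilon)T_Q$.

**Before the threshold.** Fix a score $\phi$, a time $t\le(1-\varepsilon)T_Q$ and $\delta<\varepsilon/2$. For a word $z$ of length $t$, let $\mathcal B_z$ be the set of sources in $\mathcal T$ on which the score $\phi(z\,\cdot,\cdot)$ has advantage at least $\delta$. By Theorem 1,

$$
\mathbb P\big(M\in\mathcal B_{X^t}\text{ and (9) holds}\big)\le\sum_z\bar\theta(z)\,e^{(1-\varepsilon/2)H_Q}\,\mathbb P(M\in\mathcal B_z)=o(1).
$$

The expected average score over the next $n$ rounds is thus at most $2\delta+o(1)$. Sum over blocks, apply the same argument to $-\phi$, and let $\delta$ and $\varepsilon$ tend to zero. We obtain

$$
\mathbb E\sum_{t\le T}\phi(X^{t-1},\theta_{s_t})=o(T_Q)\quad\text{uniformly in $\phi$ and }T\le T_Q. \tag{10}
$$

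Apply (10) to the scores $\operatorname{top}(\theta)-h_1$ and $\langle y(w),\theta-\bar\theta\rangle$. Every policy then has regret at least $(h_1-h_0)T-o(T_Q)$, and the best static cache for $\bar\theta$ attains this value up to $o(T_Q)$. This proves (4) for $T\le T_Q$.

For the information, the chain rule gives

$$
I(M;X^T)=\sum_{t\le T}\mathbb E\,\mathrm{KL}(\theta_{s_t}\|q_t)=\sum_{t\le T}\mathbb E\big[\mathrm{KL}(\theta_{s_t}\|\bar\theta)-\mathrm{KL}(q_t\|\bar\theta)\big].
$$

By (10), the first terms sum to $\gamma T+o(T_Q)$. For the second terms, $\ln u\le u-1$ gives

$$
0\le\mathbb E\,\mathrm{KL}(q_t\|\bar\theta)\le\mathbb E\sum_x\frac{q_t(x)}{\bar\theta(x)}\big(\theta_{s_t}(x)-\bar\theta(x)\big).
$$

The last sum is a constant multiple of a score, so these terms total $o(T_Q)$. This proves (5) for $T\le T_Q$.

**After the threshold.** The law of the requests depends on $M$ only through the description of its reachable part. By (6) and Lemma 1(d), this description has entropy at most $H_Q+o(H_Q)$. This bounds $I(M;X^T)$ for every $T$, and monotonicity in $T$ completes the proof of (5). In particular,

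$$
\sum_{t>T_Q}\mathbb E\,\mathrm{KL}(\theta_{s_t}\|q_t)=o(H_Q).
$$

By (3), the total regret of the Bayes policy after time $T_Q$ is $o(H_Q)$. Every term of (1) is nonnegative, so (4) holds for all $T$. ∎

## F. Proof of Theorem 4

(a) Fix a block of $n$ consecutive rounds. Each possible memory content at the start of the block defines a score $\langle y(w),\theta-\bar\theta\rangle$, where $w$ is the word requested since the block began. There are at most $e^{(1-\varepsilon)H_Q}$ such scores.

Take $\delta<\varepsilon$. By Theorem 1 and a union bound, all these scores have advantage below $\delta$, except with probability $\delta+o(1)$. The expected hit rate in the block is therefore at most $h_0+2\delta+o(1)$, however the memory content depends on $M$ and on the past. An incomplete final block contributes at most $n/T=o(1)$. Let $\delta\to0$.

(b) A *candidate* is a description of a source with at most $(1+\varepsilon/4)\nu Q$ reachable states, together with a current state. By (6), there are $A\le e^{(1+\varepsilon/2)H_Q}$ candidates.

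Fix $\delta>0$. The policy draws a uniform candidate and runs its benchmark FSP, leaving the state unchanged on a request for which the candidate has no edge. Time is divided into epochs of $nQ^2$ rounds. An epoch *fails* if its hit rate is below $h_1-2\delta$, and after each failure the policy draws a new candidate. The counters need $O(\ln Q)$ further nats, so the memory bound holds.

By Lemma 1(d) and (8), with probability $1-o(1)$ the source is a candidate, and its benchmark has expected hit rate at least $h_1-\delta$ over $n$ rounds from every state. Fix such a source. By Azuma's inequality, the correct candidate fails an epoch with conditional probability at most $f=e^{-\delta^2Q^2/2}$.

Each draw is correct with probability at least $1/A$, and a correct candidate stays correct until it fails. The first $j$ epochs therefore contain at most $A(1+jf)$ failures in expectation. Since $Af=o(1)$, the long-run expected hit rate is at least $h_1-2\delta-o(1)$. Letting $\delta$ tend to zero sufficiently slowly completes the proof. ∎
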